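\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{hyperref,amsthm}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Smoothing with Short Rectangle Windows is Optimal Beyond Flat Tops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a weighted smoother can be replaced by an unweighted one of length at least $m$ without increasing its cumulative loss. We find the exact class of windows for which this is possible under every loss, and show that the lengths $m,\ldots,2m-1$ are sufficient and all necessary. For the mean and median filters, we show that a low peak can take the place of a flat top. For odd $m\geq3$, the $m$-point median is at least as good, on every signal, as every tapered weighted median whose peak is at most $2/(m^2-1)$, and this constant is optimal. For the mean, the critical peak has order $1/m$. In particular, the best tapered rectangle window can always be taken to have length $3$, $4$ or $5$, and length $3$ for the median.
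\end{abstract}

\section{Introduction}

Smoothing is a basic step in data analysis, signal processing and learning, where each observation is replaced by a summary of its neighbors to suppress noise \cite{simonoff}. The moving average is the standard linear choice. The moving median is preferred when the data contains outliers or edges \cite{arce}. Both become more flexible when the neighbors are weighted by a window, or kernel, which typically decays away from its peak \cite{wand}. It is natural to ask whether this flexibility lowers the loss that the smoother minimizes.

Gokcesu and Gokcesu \cite{source} gave a negative answer for the symmetric tapered windows whose three central weights are equal. They observed that the cumulative loss is concave in the window. Since these windows form a polytope whose vertices are the centered rectangles, one of the lengths $3,5,\ldots,N$ is optimal for a signal of odd length $N$, whatever the loss. The best length is found by testing all of them, which takes $O(N\log N)$ time for the mean filter. To our knowledge, this is the strongest earlier result for this criterion. It does not locate the optimal length, and its flat top hypothesis excludes common windows such as the triangle and the Gaussian.

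Later works of the same authors treat other objectives, namely an auto-regressive one \cite{autoreg} and the error of predicting each sample from its neighbors \cite{projection}. Rectangles also minimize the worst-case roughness of the output among the symmetric windows with a given support \cite{kravitz}; see \cite{gaitan} for recent developments. That line of work compares operator norms, whereas the comparisons here must hold for each signal separately.

We weaken the hypothesis of \cite{source} and strengthen its conclusion. Let $m$ be the shortest rectangle length allowed, so that $m=3$ is the case of \cite{source}.
\begin{itemize}
\item For arbitrary losses, we determine exactly which windows can always be replaced by a rectangle, and exactly which lengths are needed (Theorem~\ref{thm:general}). For symmetric tapered windows and $m=3$, the hypothesis $w_0=w_1$ becomes $w_0\leq w_1+w_2$.
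\item For the mean filter, every tapered window with peak at most $1/(4m)$ can be replaced. No bound above $1/m$ suffices (Theorem~\ref{thm:mean}).
\item For the median filter, the critical peak is exactly $1/(2t(t+1))$, where $t=\lfloor m/2\rfloor$. Up to this peak, the single length $2t+1$ works for all signals (Theorem~\ref{thm:median}). As a consequence, the median problem of \cite{source} is always solved by the three-point median.
\end{itemize}

We use several known ideas. The concavity argument is from \cite{source}. The inequalities in Definition~\ref{def:W} are a form of the turn-on inequalities of Rajan and Takriti for minimum up-time scheduling \cite{rajan} (see also \cite{lee}), and we include a short proof of the decomposition that they yield. For the squared loss, the effect of splitting a rectangle is Ky Fan's subadditivity inequality \cite{fan,weber}. The reduction of medians to binary signals is the threshold decomposition of \cite{fitch}. The main new work is in Section~\ref{sec:median}, which handles windows that are not mixtures of admissible rectangles, so that concavity does not suffice.

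\section{Problem Description}\label{sec:problem}

Let $\by=\{y_n\}_{n=1}^N$ be the observed signal, extended periodically to all integers. Sums over $n$, norms and inner products of signals are taken over one period. A \emph{window} is a finitely supported sequence $\bw=\{w_k\}_{k\in\mathbb{Z}}$ of nonnegative weights with sum $1$. It is \emph{tapered} if it is nondecreasing up to some index and nonincreasing afterwards, and its \emph{peak} is $\max_k w_k$. A \emph{rectangle} of length $L$, denoted $\bu_L$, has weight $1/L$ on $L$ consecutive indices.

As in \cite{source}, a window is evaluated by its cumulative loss
\begin{align}
G(\bw;\by)=\sum_{n}\inf_{x\in\mathcal{X}}\sum_k w_kf(y_{n+k},x),\label{eq:G}
\end{align}
where $\mathcal{X}$ is the set of allowed outputs and $f$ is any real loss for which these infima are finite. We write $G(\bw)$ when the signal is clear. Three cases will be used by name:
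\begin{itemize}
\item the \emph{mean}, with $f(y,x)=(y-x)^2$ and $\mathcal{X}=\mathbb{R}$;
\item the \emph{clipped mean}, with the same $f$ and $\mathcal{X}=[0,\infty)$;
\item the \emph{median}, with $f(y,x)=|y-x|$ and $\mathcal{X}=\mathbb{R}$.
\end{itemize}
Let $(A_{\bw}\by)_n=\sum_kw_ky_{n+k}$ and $a_+=\max(a,0)$. Expanding the square gives, for the mean and the clipped mean respectively,
\begin{align}
G(\bw)&=\|\by\|_2^2-\|A_{\bw}\by\|_2^2,\label{eq:Gmean}\\
G(\bw)&=\|\by\|_2^2-\|(A_{\bw}\by)_+\|_2^2.\label{eq:Gclip}
\end{align}

\begin{proposition}[see \cite{source}]\label{prop:concave}
The function $G$ is concave in $\bw$ and invariant under shifts of $\bw$.
\begin{proof}
Each term of \eqref{eq:G} is an infimum of linear functions of $\bw$. Shifting $\bw$ permutes these terms.
\end{proof}
\end{proposition}

Thus, $G(\bu_L)$ does not depend on the position of the rectangle. The rectangle $\bu_1$ is always optimal but does not smooth, so we impose a minimum length $m\geq2$ throughout.

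\begin{definition}\label{def:dom}
For a given loss, a window $\bw$ is \emph{$m$-dominated} if, for every $N$ and every $\by$, there is a length $L\geq m$ with $G(\bu_L;\by)\leq G(\bw;\by)$. The \emph{critical peak} $h_m$ of the loss is the supremum of the $h\geq0$ such that all tapered windows with peak at most $h$ are $m$-dominated.
\end{definition}

\section{Formulation as a Mixture of Rectangles}\label{sec:mixture}

We begin with two ways of building a window from intervals. Let $\boldsymbol{1}_J$ be the indicator of a finite interval $J\subset\mathbb{Z}$.

\begin{definition}
The \emph{rises} of $\bw$ are $r_k=(w_k-w_{k-1})_+$, and its \emph{total rise} is
\begin{align*}
\rho(\bw)=\sum_kr_k=\frac12\sum_k|w_k-w_{k-1}|.
\end{align*}
\end{definition}

The total rise of a tapered window is equal to its peak.

\begin{lemma}\label{lem:layer}
Every window is a finite sum $\bw=\sum_ja_j\boldsymbol{1}_{J_j}$ with $a_j>0$, where
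\begin{align*}
\sum_ja_j=\rho(\bw),&&\sum_ja_j|J_j|=1.
\end{align*}
\begin{proof}
For each $\tau>0$, split the set $\{k:w_k>\tau\}$ into maximal intervals, and integrate their indicators over $\tau$ to obtain $\bw$. One of these intervals starts at $k$ exactly when $w_{k-1}\leq\tau<w_k$, so the intervals starting at $k$ have total weight $r_k$. The second identity is $\sum_kw_k=1$.
\end{proof}
\end{lemma}

Near a strict peak, these intervals are short. The following condition says when overlapping long intervals can be used instead.

\begin{definition}\label{def:W}
Let $\cW_m$ be the set of windows that satisfy
\begin{align}
r_{k-m+1}+\cdots+r_k\leq w_k,&&k\in\mathbb{Z}.\label{eq:rise}
\end{align}
\end{definition}

\begin{lemma}\label{lem:mixture}
For a window $\bw$, the following are equivalent:
\begin{enumerate}
\item $\bw\in\cW_m$;
\item $\bw$ is a convex combination of rectangles of lengths at least $m$, at arbitrary positions;
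\item $\bw$ is such a combination with all lengths in $\{m,\ldots,2m-1\}$.
\end{enumerate}
\begin{proof}
An interval of length at least $2m$ splits into two intervals of length at least $m$. Repeating this shows that 2) and 3) are equivalent.

A rectangle of length at least $m$ satisfies \eqref{eq:rise}. The left side of \eqref{eq:rise} is convex in $\bw$ and the right side is linear, so 2) implies 1).

Assume 1), and let
\begin{align}
R_k=\sum_{j\leq k}r_j,&&S_k=\sum_{j\leq k}(w_{j-1}-w_j)_+.
\end{align}
Both sequences are nondecreasing from $0$ to $\rho(\bw)$, and $w_k=R_k-S_k$. Hence, the sets $J_\tau=\{k:S_k\leq\tau<R_k\}$ are intervals in the support of $\bw$, and
\begin{align}
\bw=\int_0^{\rho(\bw)}\boldsymbol{1}_{J_\tau}\,d\tau.
\end{align}
Condition \eqref{eq:rise} reads $S_k\leq R_{k-m}$. For $0<\tau<\rho(\bw)$, let $a$ be the first index with $R_a>\tau$. Then $S_{a+m-1}\leq R_{a-1}\leq\tau$, so $J_\tau$ contains $a,\ldots,a+m-1$. Only finitely many intervals occur, and normalizing them gives 2).
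\end{proof}
\end{lemma}

\begin{proposition}\label{prop:taper}
A tapered window with peak $w_0$ belongs to $\cW_m$ if and only if
\begin{align}
w_0\leq w_k+w_{k-m},&&1\leq k\leq m-1.\label{eq:half}
\end{align}
\begin{proof}
The left side of \eqref{eq:rise} equals $w_k-w_{k-m}$ for $k\leq0$, equals $w_0-w_{k-m}$ for $1\leq k<m$, and vanishes for $k\geq m$.
\end{proof}
\end{proposition}

In particular, $\cW_3$ contains all the tapered rectangle windows of \cite{source}, i.e., the tapered windows with peak $w_{-1}=w_0=w_1$, whether or not they are symmetric. For a symmetric tapered window, the condition is $w_0\leq w_1+w_2$. It holds for the triangle $(1,2,3,2,1)/9$. It also holds for every centered sampled Gaussian with at least five taps and scale $\sigma\geq1.25$, since $e^{-0.32}+e^{-1.28}>1$.

\section{Solution for Arbitrary Losses}\label{sec:general}

By concavity, a mixture of rectangles is never better than its best component. We first show that the clipped mean provides a converse.

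\begin{lemma}\label{lem:separate}
Let $\mathcal{L}$ be a set of lengths, and suppose that $\bw$ is not a convex combination of rectangles with lengths in $\mathcal{L}$. Then, for every large enough $N$, there is a signal on which the clipped mean satisfies $G(\bw)<G(\bu_L)$ for all $L\in\mathcal{L}$.
\begin{proof}
Shift $\bw$ so that its support is in $\{1,\ldots,M\}$. It is outside the cone generated by the indicators of the intervals $J\subseteq\{1,\ldots,M\}$ with $|J|\in\mathcal{L}$. By Farkas' lemma, some $\bz\in\mathbb{R}^M$ satisfies
\begin{align}
\sum_kw_kz_k>0,&&\sum_{k\in J}z_k\leq0\ \text{ for all such }J.
\end{align}
For $N>M$, set $y_n=z_n$ for $1\leq n\leq M$, and pad the rest of the period with the value $-2\|\bz\|_1$.

Consider a segment of $\by$ with length in $\mathcal{L}$. If it has no padding entry, it lies in one copy of $\bz$ and has a nonpositive sum. If it has $p\geq1$ padding entries, it meets at most $p+1$ copies of $\bz$, so its sum is at most $(p+1-2p)\|\bz\|_1\leq0$. From \eqref{eq:Gclip}, $G(\bu_L)=\|\by\|_2^2$ for all $L\in\mathcal{L}$. On the other hand, $(A_{\bw}\by)_0>0$ gives $G(\bw)<\|\by\|_2^2$.
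\end{proof}
\end{lemma}

Together with Lemma~\ref{lem:mixture}, this determines both the class of windows and the list of lengths.

\begin{theorem}\label{thm:general}
For every loss and every signal,
\begin{align}
\min_{\bw\in\cW_m}G(\bw)=\min_{m\leq L\leq2m-1}G(\bu_L).\label{eq:main}
\end{align}
Both sides are best possible, already for the clipped mean:
\begin{enumerate}
\item no window outside $\cW_m$ is $m$-dominated;
\item for each $L\in\{m,\ldots,2m-1\}$, there is a signal on which $\bu_L$ is strictly better than every rectangle of any other length at least $m$.
\end{enumerate}
\begin{proof}
The rectangles on the right of \eqref{eq:main} belong to $\cW_m$. Every member of $\cW_m$ is a mixture of their shifts by Lemma~\ref{lem:mixture}, so Proposition~\ref{prop:concave} gives \eqref{eq:main}. Claim 1) follows from Lemmas~\ref{lem:mixture} and~\ref{lem:separate} with $\mathcal{L}=\{m,m+1,\ldots\}$.

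For claim 2), suppose that $\boldsymbol{1}_{\{1,\ldots,L\}}=\sum_ja_j\boldsymbol{1}_{J_j}$ with $a_j>0$ and $|J_j|\geq m$. Each $J_j$ lies in $\{1,\ldots,L\}$, so it contains the index $m$ because $L\leq2m-1$. Evaluating there gives $\sum_ja_j=1$, which forces every $J_j$ to contain all of $1,\ldots,L$. Hence, Lemma~\ref{lem:separate} applies to $\bu_L$ with $\mathcal{L}=\{m,m+1,\ldots\}\setminus\{L\}$.
\end{proof}
\end{theorem}

\begin{corollary}\label{cor:345}
For every loss and signal, one of $\bu_3,\bu_4,\bu_5$ is optimal among all tapered rectangle windows. Among those with $w_k=w_{-k}$ for all $k$, one of $\bu_3,\bu_5,\bu_7$ is optimal.
\begin{proof}
The first claim follows from \eqref{eq:main}. In the symmetric case, the level sets of $\bw$ are intervals of odd length at least $3$. An odd length $L\geq9$ splits as $3+3+(L-6)$, so $\bw$ is a mixture of shifts of $\bu_3,\bu_5,\bu_7$.
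\end{proof}
\end{corollary}

\begin{corollary}\label{cor:zero}
The critical peak of the clipped mean is $0$.
\begin{proof}
For $0<h<1$, take $w_0=h$ and $w_k=(1-h)/(2M)$ for $1\leq|k|\leq M$. For large $M$, this window is tapered with peak $h$ and violates \eqref{eq:half}.
\end{proof}
\end{corollary}

Therefore, any extension beyond $\cW_m$ has to use the particular loss. We do so for the mean and the median in the next two sections.

\section{Designing the Mean Filter}\label{sec:mean}

We first check that neither list in Corollary~\ref{cor:345} can be shortened for the ordinary mean.

\begin{remark}\label{rem:table}
Let $N=11$ and $y_n=\cos(2\pi jn/11)$ with $j\in\{1,3,4\}$. By \eqref{eq:Gmean}, $G(\bu_L)$ is a strictly decreasing function of $|\sin(\pi jL/11)|/L$, whose rounded values are
\begin{align*}
\begin{array}{c|cccc}
&L=3&L=4&L=5&L=7\\\hline
j=1&0.2519&0.2274&0.1980&0.1299\\
j=3&0.1802&0.0704&0.1819&0.0402\\
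j=4&0.0939&0.2475&0.1081&0.1414
\end{array}
\end{align*}
The best lengths are $3,5,4$, and the best odd lengths are $3,5,7$. The last row also shows that the restriction to $w_k=w_{-k}$, adopted in \cite{source}, can exclude every optimal tapered rectangle window.
\end{remark}

In contrast with Corollary~\ref{cor:zero}, a low peak is sufficient for the mean.

\begin{theorem}\label{thm:mean}
For the mean filter, every window with $\rho(\bw)\leq1/(4m)$ satisfies
\begin{align*}
G(\bw)\geq\min_{m\leq L\leq2m-1}G(\bu_L)
\end{align*}
on every signal. Moreover, $1/(4m)\leq h_m\leq1/m$.
\begin{proof}
Sums over $L$ run from $m$ to $2m-1$. Let $h=1/(4m)$, $Z=\sum_LL^2\leq7m^3/3$ and $p_L=L^2/Z$. We prove that $G(\bw)\geq\sum_Lp_LG(\bu_L)$. Define $W(\theta)=\sum_kw_ke^{2ik\theta}$ and
\begin{align}
T(\theta)&=\sum_Lp_L\frac{\sin^2L\theta}{L^2}\nonumber\\
&=\frac{m}{2Z}\left(1-\cos((3m-1)\theta)\frac{\sin m\theta}{m\sin\theta}\right).\label{eq:T}
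\end{align}
The function $|W|$ is even and $\pi$-periodic, and $W(0)=1$. For $\bu_L$, it equals $|\sin L\theta/(L\sin\theta)|$. By \eqref{eq:Gmean} and Parseval's identity, it suffices to show $|W(\theta)|^2\sin^2\theta\leq T(\theta)$ for $0<\theta\leq\pi/2$.

The function $g(s)=\sin(\min(s,\pi/2))$ is concave on $[0,\infty)$, vanishes at $0$ and is at least $|\sin s|$. Use Lemma~\ref{lem:layer}, and apply Jensen's inequality with the weights $a_j/h$ and any remaining weight at $0$. This gives
\begin{align}
|W(\theta)|\sin\theta\leq\sum_ja_jg(|J_j|\theta)\leq hg(\theta/h).
\end{align}
We verify $T(\theta)\geq h^2g(\theta/h)^2$ in four ranges.

For $\theta\leq\pi/(8m)$, the monotonicity of $\sin s/s$ on $(0,\pi/2]$ gives $\sin(L\theta)/L\geq h\sin(\theta/h)$ for each $L$.

For $\pi/(8m)\leq\theta\leq\pi/(4m)$, each $\sin^2L\theta$ is increasing, so $T(\theta)\geq T(\pi/(8m))\geq h^2$.

For $\pi/(4m)\leq\theta\leq\pi/(2m)$, the cosine in \eqref{eq:T} is nonpositive and $\sin m\theta\geq0$, so $T(\theta)\geq3/(14m^2)>h^2$.

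For $\theta\geq\pi/(2m)$, we have $m\sin\theta\geq m\sin(\pi/(2m))\geq\sqrt2$, so
\begin{align}
T(\theta)\geq\frac{3(1-1/\sqrt2)}{14m^2}>\frac{0.0627}{m^2}>h^2.
\end{align}

For the upper bound on $h_m$, take any $b$ with $1/m<b<1/(m-1)$. The $m$-tap window $(b,\ldots,b,1-(m-1)b)$ is tapered with peak $b$, and $\sum_kw_k^2>1/m$ because it is not uniform. On a unit impulse of period $N\geq2m$, its loss is $1-\sum_kw_k^2$, while $G(\bu_L)=1-1/L$ for $m\leq L<2m$. By \eqref{eq:main}, it is strictly better than all rectangles of length at least $m$.
\end{proof}
\end{theorem}

\section{Extension to the Median Filter}\label{sec:median}

In this section, $G$ is the loss of the median filter, whose critical peak we find exactly. A \emph{sign signal} is a signal with values in $\{-1,+1\}$. For a real number $a$, let $a^{(\tau)}$ be $+1$ if $a>\tau$ and $-1$ otherwise. We apply this map to signals entrywise.

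\begin{proposition}[threshold decomposition, see \cite{fitch}]\label{prop:threshold}
For every real signal,
\begin{align*}
G(\bw;\by)=\frac12\int_{\mathbb{R}}G(\bw;\by^{(\tau)})\,d\tau.
\end{align*}
For every sign signal, $G(\bw;\by)=N-\|A_{\bw}\by\|_1$.
\begin{proof}
The minimizers in \eqref{eq:G} are the weighted medians, i.e., the points with weight at most $1/2$ strictly on each side. A nondecreasing map sends a weighted median to a weighted median of the mapped data. The first claim follows from $|a-b|=\frac12\int|a^{(\tau)}-b^{(\tau)}|\,d\tau$. For a sign signal, one of $x=\pm1$ is a minimizer, and their losses at time $n$ are $1\mp(A_{\bw}\by)_n$.
\end{proof}
\end{proposition}

We treat the lengths $m\geq5$ and $m=3$ by different arguments. For the former, we bound how much an additional $m$-point average changes a filtered signal, in terms of the loss of the $m$-point median.

\begin{lemma}\label{lem:key}
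Let $m=2t+1\geq5$, and let $U$ be the centered $m$-point averaging operator. For every window $\bw$ and real signal $\bx$,
\begin{align*}
\|(I-U)A_{\bw}\bx\|_1\leq\frac{2t(t+1)}{m}\,\rho(\bw)\,G(\bu_m;\bx).
\end{align*}
\begin{proof}
Define
\begin{align}
(E\bx)_n=\frac1m\sum_{j=1}^t(t+1-j)(x_{n+1-j}-x_{n+j}).\label{eq:E}
\end{align}
Comparing coefficients gives $((I-U)\bx)_n=(E\bx)_n-(E\bx)_{n-1}$. Convolutions commute, and the first difference of $\bw$ has $\ell_1$ norm $2\rho(\bw)$. Hence,
\begin{align}
\|(I-U)A_{\bw}\bx\|_1\leq2\rho(\bw)\|E\bx\|_1.\label{eq:young}
\end{align}

Let $D_d=\sum_n|x_{n+d}-x_n|$ and $\mu=t(t+1)/(2m)$, so that $\mu\leq t/2\leq(m-3)/2$. In $2m(E\bx)_n$, the difference at lag $d=2j-1$ has coefficient $m-d$. Take an amount $\mu$ from each of the first two differences, and regroup it by the identity
\begin{align*}
&(x_n-x_{n+1})+(x_{n-1}-x_{n+2})\\
&\qquad=(x_n-x_{n+2})+(x_{n-1}-x_{n+1}).
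\end{align*}
The triangle inequality then gives $2m\|E\bx\|_1\leq H$, where
\begin{align}
H=\sum_{\substack{1\leq d<m\\ d\text{ odd}}}(m-d)D_d+\mu(2D_2-D_1-D_3).\label{eq:H}
\end{align}

We now put nonnegative weights $\pi_{pq}$ on the pairs of $\{1,\ldots,m\}$ such that $H=\sum_{p<q}\pi_{pq}D_{q-p}$ and every index has degree $\kappa=2t(t+1)/m$. Here, the degree of an index is the total weight of the pairs that contain it.

\emph{Step 1.} Give weight $1$ to each pair with an odd lag. This produces the first sum in \eqref{eq:H}. The odd indices have degree $t$, and the even indices have degree $t+1$.

\emph{Step 2.} For $s=1,\ldots,t$, add $(t+1)/m$ to $\{2s-1,2s+1\}$, subtract $s/m$ from $\{2s-1,2s\}$, and subtract $(t+1-s)/m$ from $\{2s,2s+1\}$. Each even index loses $(t+1)/m$. The odd index $2s+1$, for $0\leq s\leq t$, gains $s/m+(t-s)/m=t/m$. All degrees are now $\kappa$, and a total weight of $2\mu$ has moved from lag $1$ to lag $2$.

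\emph{Step 3.} Let $\gamma=\mu/(m-3)\leq1/2$. For $p=1,\ldots,m-3$, subtract $\gamma$ from $\{p,p+3\}$ and $\{p+1,p+2\}$, and add $\gamma$ to $\{p,p+1\}$ and $\{p+2,p+3\}$. The degrees do not change, and a total weight of $\mu$ moves from lag $3$ to lag $1$.

The weights now produce $H$. They are nonnegative, because only the pairs of initial weight $1$ are decreased, each by at most $t/m+\gamma<1$. For every $n$ and every real $c$, the triangle inequality gives
\begin{align}
\sum_{p<q}\pi_{pq}|x_{n+p}-x_{n+q}|\leq\kappa\sum_{p=1}^m|x_{n+p}-c|.
\end{align}
Minimizing over $c$ and summing over $n$, we get $H\leq2t(t+1)G(\bu_m;\bx)$. The right side of \eqref{eq:young} is at most $\rho(\bw)H/m$, and the claim follows.
\end{proof}
\end{lemma}

The regrouping above needs two terms in \eqref{eq:E}. For $m=3$, we count local patterns instead.

\begin{lemma}\label{lem:three}
Let $U$ be the centered three-point averaging operator, and let $\bx,\by$ be sign signals. Let $B$ be the number of $n$ in a period for which $\xi_n=(x_{n-1},x_n,x_{n+1})$ is not constant. For every window $\bw$,
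\begin{align*}
\langle\bx,A_{\bw}\by\rangle\leq\|U\by\|_1+\frac29\,(4\rho(\bw)-1)B.
\end{align*}
\begin{proof}
By Lemma~\ref{lem:layer}, it suffices to prove, for an interval $J=\{a,\ldots,b\}$ of length $\ell$, that
\begin{align}
\sum_nx_n\sum_{k\in J}y_{n+k}-\ell\|U\by\|_1\leq\frac29(4-\ell)B.\label{eq:interval}
\end{align}
For sign triples $\xi$ and $\eta$, put
\begin{align}
e_\xi(\eta)=1+\frac32\left(\xi\cdot\eta-|\eta_1+\eta_2+\eta_3|\right).
\end{align}
Let $c_n$ be the sum of $e_{\xi_n}(\eta)$ over the $\ell$ consecutive triples $\eta$ of the string $Y_n=(y_{n+a-1},\ldots,y_{n+b+1})$. The left side of \eqref{eq:interval} equals $\frac29\sum_n(c_n-\ell)$. When $\xi_n$ is constant, $c_n\leq\ell$. Thus, it is enough to show that the other $B$ values of $c_n$ have sum at most $4B$.

On the pairs $({+}{+},{+}{-},{-}{+},{-}{-})$, define the potentials $\phi=(0,4,2,5)$ and $\psi=(2,0,4,2)$. Write $\Delta\phi(\eta)=\phi(\eta_2\eta_3)-\phi(\eta_1\eta_2)$, and likewise for $\psi$. Direct evaluation gives
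\begin{align*}
\begin{array}{c|rr|rr}
\eta&e_{{+}{+}{-}}&\Delta\phi&e_{{+}{-}{+}}&\Delta\psi\\\hline
{+}{+}{+}&-2&0&-2&0\\
{+}{+}{-}&4&4&-2&-2\\
{+}{-}{+}&-2&-2&4&4\\
{+}{-}{-}&1&1&1&2\\
{-}{+}{+}&-2&-2&-2&-2\\
{-}{+}{-}&1&2&-5&-4\\
{-}{-}{+}&-5&-3&1&2\\
{-}{-}{-}&-5&0&-5&0
\end{array}
\end{align*}
Hence, $e_{{+}{+}{-}}\leq\Delta\phi$ and $e_{{+}{-}{+}}\leq\Delta\psi$, and these upper bounds telescope along $Y_n$. The value of $c_n$ is unchanged if $\xi_n$ and $Y_n$ are both negated or both reversed. It follows that $c_n\leq5$ for every nonconstant $\xi_n$, and $c_n\leq4$ when $\xi_n$ alternates. The table also gives $c_n\equiv\ell\pmod3$ for every nonconstant $\xi_n$. If $\ell\not\equiv2\pmod3$, or if $\bx$ alternates everywhere, all these values are at most $4$ and we are done.

In the remaining case, $\ell\equiv2\pmod 3$, so each of these values is either $5$ or at most $2$. For the alternating triples, it is at most $2$. Call $n$ a change if $x_n\neq x_{n+1}$. A maximal run of changes $n,\ldots,n+j-1$ yields the group of $j+1$ nonconstant triples $\xi_n,\ldots,\xi_{n+j}$, and these groups partition the nonconstant triples. The $j-1$ inner triples of a group alternate. For $j\geq2$, the sum over the group is therefore at most
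\begin{align}
10+2(j-1)\leq4(j+1).
\end{align}

For $j=1$, we may negate both signals to have $\xi_n=({+}{+}{-})$ and $\xi_{n+1}=({+}{-}{-})$. If $c_n=5$, then $Y_n$ begins with ${+}{+}$ and ends with ${-}{-}$. It also has no triple ${+}{+}{+}$, since the inequality in that row is strict. By reversal and negation, $c_{n+1}=5$ forces $Y_{n+1}$ to begin with ${+}{+}$ as well. If both held, $Y_n$ would begin with ${+}{+}{+}$, a contradiction. Thus, $c_n+c_{n+1}\leq7$, and every group has average at most $4$.
\end{proof}
\end{lemma}

The next lemma gives the matching obstruction.

\begin{lemma}\label{lem:obstruction}
Let $t\geq1$ and $1/(2t(t+1))<h<1/t$. There are a tapered window $\bw$ with peak $h$ and a sign signal such that $G(\bw)<G(\bu_L)$ for all $L\geq2t$.
\begin{proof}
Let $P={+}{-}{+}\cdots{+}$ be the alternating word of length $2t+1$, let $Q$ consist of $2t+1$ plus signs, and let $C$ consist of $t$ minus signs. Take $P^qQCQP^q$ as one period of $\by$, where $P^q$ denotes $q$ copies of $P$.

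We claim that each segment of length at least $2t$ has a nonnegative sum. By splitting, we may assume that its length is at most $4t-1$. In the periodic repetition of $P$, every segment has sum at least $-1$, and every segment of length $2t+1$ has sum $1$. Hence, all its segments of length at least $2t$ have nonnegative sums. A segment of $\by$ that avoids the copies of $C$ is entrywise at least such a segment. A segment inside $QCQ$ has at most $t$ minus signs. Any other segment contains a whole copy of $Q$, which is more than half of it. This proves the claim, which gives
\begin{align}
\|A_{\bu_L}\by\|_1=\sum_ny_n,&&L\geq2t.
\end{align}

Let $\bw$ be supported on this period, with weight $h$ at the positions of $C$ and weight $(1-ht)/(N-t)$ elsewhere. For large $q$, it is tapered with peak $h$. As $q\to\infty$,
\begin{align}
(A_{\bw}\by)_0\to-ht+\frac{1-ht}{2t+1}=\frac{1-2t(t+1)h}{2t+1}<0.
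\end{align}
Thus, $\|A_{\bw}\by\|_1>\sum_n(A_{\bw}\by)_n=\sum_ny_n$ for large $q$, and Proposition~\ref{prop:threshold} applies.
\end{proof}
\end{lemma}

We combine these lemmas by passing a worst-case signal through the filter. Its output is again a sign signal, so it can be compared with the worst case.

\begin{theorem}\label{thm:median}
Let $m\geq3$ be odd. For the median filter, every window with $\rho(\bw)\leq2/(m^2-1)$ satisfies
\begin{align*}
G(\bu_m;\by)\leq G(\bw;\by)
\end{align*}
on every real signal $\by$. Moreover, for every $m\geq2$, odd or even, the critical peak of the median is
\begin{align*}
h_m=\frac{1}{2t(t+1)},&&t=\lfloor m/2\rfloor.
\end{align*}
\begin{proof}
Let $m=2t+1$, so that the hypothesis is $2t(t+1)\rho(\bw)\leq1$. Let $U$ be the centered $m$-point averaging operator. Fix $N$ and define
\begin{align}
\Gamma=\max_{\by\in\{-1,1\}^N}\left(\|A_{\bw}\by\|_1-\|U\by\|_1\right).
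\end{align}
By Proposition~\ref{prop:threshold}, it suffices to show $\Gamma\leq0$. Let $\by$ attain the maximum, and choose a sign signal $\bx$ with $\langle\bx,A_{\bw}\by\rangle=\|A_{\bw}\by\|_1$. For $m=3$, Lemma~\ref{lem:three} gives $\Gamma\leq0$ directly.

For $m\geq5$, let $\bv=A_{\bw}^T\bx$. Since $U$ is symmetric,
\begin{align}
\|A_{\bw}\by\|_1=\langle\bv,U\by\rangle+\langle(I-U)\bv,\by\rangle.\label{eq:split}
\end{align}
We have $|v_n|\leq1$. We also have $|(U\by)_n|\geq1/m$, because an odd number of signs cannot sum to zero. Hence,
\begin{align}
\langle\bv,U\by\rangle&\leq\|U\by\|_1-\sum_n(1-|v_n|)\,|(U\by)_n|\nonumber\\
&\leq\|U\by\|_1-\frac{N-\|\bv\|_1}{m}.\label{eq:first}
\end{align}
The operator $A_{\bw}^T$ is the filter of the reversed window, which has the same total rise. Lemma~\ref{lem:key} and Proposition~\ref{prop:threshold} give
\begin{align}
\langle(I-U)\bv,\by\rangle\leq\frac{G(\bu_m;\bx)}{m}=\frac{N-\|U\bx\|_1}{m}.\label{eq:second}
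\end{align}
Substituting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:split}, we obtain
\begin{align}
\Gamma\leq\frac1m\left(\|A_{\bw}^T\bx\|_1-\|U\bx\|_1\right).
\end{align}
The expression in parentheses equals $\|A_{\bw}\tilde{\bx}\|_1-\|U\tilde{\bx}\|_1$, where $\tilde{x}_n=x_{-n}$. It is therefore at most $\Gamma$. Thus, $\Gamma\leq\Gamma/m$, and so $\Gamma\leq0$.

Finally, let $m\geq2$ be arbitrary, so that $2t\leq m\leq2t+1$. The first claim, applied to the length $2t+1$, gives $h_m\geq1/(2t(t+1))$. Lemma~\ref{lem:obstruction} gives the reverse inequality.
\end{proof}
\end{theorem}

\begin{corollary}\label{cor:three}
On every signal, the three-point median is optimal among all windows that belong to $\cW_3$ or have total rise at most $1/4$. These include all tapered rectangle windows and all tapered windows with peak at most $1/4$.
\begin{proof}
Theorem~\ref{thm:median} covers the windows with total rise at most $1/4$. Among them are $\bu_4$ and $\bu_5$, so \eqref{eq:main} covers $\cW_3$.
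\end{proof}
\end{corollary}

\begin{remark}
No other $m\geq2$ has the property that $\bu_m$ is always optimal in $\cW_m$ for the median. For even $m$, the length $m+1$ is strictly better on the alternating signal. For $m=2t+1\geq5$, let a period consist of $t+1$ plus signs followed by $t$ minus signs. Then $\|A_{\bu_m}\by\|_1=1$, while $A_{\bu_{m+2}}\by$ has sum $1$ and a negative entry. Hence, the length $m+2$ is strictly better.
\end{remark}

\section{Discussions and Conclusion}\label{sec:discussion}

Our results remove most of the search for an optimal window.

\begin{remark}
For an arbitrary loss, an optimal tapered rectangle window is found by evaluating three windows with at most five taps, in place of the $(N-1)/2$ windows with up to $N$ taps in \cite{source}. For the mean, \eqref{eq:Gmean} does this in $O(N)$ operations instead of $O(N\log N)$. For the median, no evaluation is needed by Corollary~\ref{cor:three}.
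\end{remark}

To summarize, $\cW_m$ is exactly the class of windows that rectangles of length at least $m$ can replace under every loss, and $m,\ldots,2m-1$ are exactly the lengths needed. Outside this class, the answer depends on the loss. The critical peak is $0$ for the clipped mean, is $1/(2t(t+1))$ with $t=\lfloor m/2\rfloor$ for the median, and has order $1/m$ for the mean. For the mean, we have determined it only within a factor of $4$, and we leave its exact value open.

\end{document}
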